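# A SHORT PROOF OF QUADRATIC CONVERGENCE OF THE SQP-METHOD FOR BOX-CONSTRAINED CONTROL OF THE INSTATIONARY NAVIER-STOKES SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct proof is given of the theorem of Hintermüller and Hinze on local quadratic convergence of the SQP-method for distributed control of the two-dimensional instationary Navier-Stokes equations under box constraints. The function spaces are those of the original theorem, and the cost functional is required to have the smoothness used in the original proof. The reduced Hessian is assumed coercive at the solution, which covers the original convexity and smallness hypotheses. The control error after one step solves a coercive variational inequality whose feasible set contains zero, and testing with zero gives the quadratic rate. Neither strong regularity nor an abstract convergence theorem for Newton's method is used.

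**Key words.** Box constraints, Navier-Stokes equations, optimal control, quadratic convergence, sequential quadratic programming, variational inequalities.

**AMS subject classifications.** 90C55, 49M15, 76D55.

## 1. Introduction

The aim of this paper is to simplify the convergence theory of sequential quadratic programming (SQP) for the problem

$$
\begin{aligned}
&\text{minimize}\quad J_1(y)+\tfrac{\alpha}{2}|u|_U^2\quad\text{over }(y,u)\in W\times U_{\rm ad}\\
&\text{subject to}\quad y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\mathfrak p=u,\quad \operatorname{div}y=0\quad\text{in }Q=(0,T)\times\Omega,\\
&\phantom{\text{subject to}}\quad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain, $\alpha,\nu,T>0$, $W$ is the usual energy space, and

$$
U=L^2(Q)^2,\qquad U_{\rm ad}=\{u\in U:\ a\le u\le b\ \text{ a.e. in }Q\}.
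$$

Hintermüller and Hinze [8, Theorem 6.3] proved that the SQP-method converges quadratically near a stationary point at which $J_1''$ is positive semi-definite and $J_1'$ is small. They write the optimality system as a generalized equation, linearize it at the solution, and show that the solution of the linearized system depends Lipschitz continuously on perturbations of all three equations. This is strong regularity in the sense of Robinson [13]. The rate is then taken from the Newton theory of Alt [1] and Dontchev [5].

Generalized equations are also used for the Burgers equation in [15]. Wachsmuth [17] treats the Navier-Stokes system by Lipschitz stability and $L^p$-theory. Recently Casas and Mateos dispensed with the abstract Newton theorems, in [3] for a bilinear boundary control problem and in [4] for a different SQP-method which iterates on the control alone. The error estimate in [4] still passes through a family of perturbed problems, their Lipschitz stability, and an absorption argument. The papers [3, 4, 15, 17] work under weaker second order conditions than [8], and we do not recover their results.

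Our proof needs no perturbed problems. We subtract the optimality system from the SQP-step and keep all operators at the *current iterate*. The remainders are then quadratic in the old error and do not contain the new one. After elimination of the state and the adjoint state, one variational inequality for the control error is left. Its coercivity gives existence and uniqueness of the step, and the test function $0$ gives the rate. The stronger norms of [8] are read off from the equations afterwards.

The ingredients have a history. Comparing a Newton subproblem with the solution by monotonicity is classical for Newton's method on a convex set; see Levitin and Polyak [11] and Dunn [6]. The elimination appears in [8, Section 4], where it serves to compute the step. Coercivity for small $J_1'$ is taken over from Hinze and Kunisch [9]. The passage from weak to strong norms follows [8, 10, 15]. Our contribution is the arrangement which lets these devices replace both the strong regularity lemma and the abstract Newton theorem. We also prove the auxiliary results, so that only the four textbook facts listed in section 2 are quoted.

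One hypothesis needs comment. In [8, Section 6] the optimality map is stated to be of class $C^{1,1}$, and the proof there relies on this. We make the corresponding property of $J_1$ explicit in Assumption 2.2. It holds for both model functionals of [8], and Remark 4.3 shows that the theorem fails if it is omitted. The separate result of [8] on the inner active set iteration is not discussed here.

Section 2 contains the functional analytic setting and the linear estimates. Section 3 introduces the SQP-step and the reduced Hessian. The convergence theorem is stated and proved in section 4.

## 2. Preliminaries

Let $H$ and $V$ be the closures of $\{v\in C_0^\infty(\Omega)^2:\operatorname{div}v=0\}$ in $L^2(\Omega)^2$ and $H^1(\Omega)^2$, with $|v|_V=|\nabla v|_{L^2}$ and $V\hookrightarrow H\hookrightarrow V^*$. We write $L^m(V)$ for $L^m(0,T;V)$, and $|\cdot|_m$ for the norm of $L^m(Q)^2$. Throughout we fix

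$$
1<s\le\tfrac43,\qquad 2<q<5-\tfrac2s,\qquad y_0\in H,\qquad a,b\in L^q(Q)^2,\quad a\le b,
$$

and put $s'=s/(s-1)\ge4$. In [8] one has $s=1+\epsilon$ and $2<q<\frac32+\frac{s}{2-s}$. That range is contained in ours, because

$$
5-\frac2s-\frac32-\frac s{2-s}=\frac{(4-3s)(3s-2)}{2s(2-s)}\ge0 .
$$

We use the spaces

$$
\begin{gathered}
W_m^2=\{v\in L^2(V):v_t\in L^m(V^*)\},\qquad W=W_2^2,\\
Z=L^2(V)\times H,\qquad \tilde Z=W_s^2\times H,\qquad D=W\times L^q(Q)^2\times\tilde Z .
\end{gathered}
$$

The space $Z$ carries its Hilbert norm, and the others carry the natural sum norms. Elements of $Z$ are written $p=(p^1,p^0)$. The letter $C$ denotes a generic constant.

The following classical facts will be used.

**(F1)** For $y,v,z\in V$ one has $|v|_{L^4(\Omega)}^2\le C|v|_H|v|_V$ and $\int_\Omega(y\cdot\nabla)v\cdot z=-\int_\Omega(y\cdot\nabla)z\cdot v$; see [14, Chapters II and III].

**(F2)** $W\hookrightarrow C([0,T];H)$, and $\frac d{dt}|v|_H^2=2\langle v_t,v\rangle$ for $v\in W$. The Stokes operator $A_0v=(v_t-\nu\Delta v,\,v(0))$ is an isomorphism from $W$ onto $Z^*=L^2(V^*)\times H$; see [14, Chapter III, §1].

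**(F3)** (Method of continuity [7, Theorem 5.2].) Let $T_0,T_1$ be bounded linear operators between two Banach spaces, with $|v|\le M|(1-\tau)T_0v+\tau T_1v|$ for all $v$ and all $\tau\in[0,1]$. If $T_0$ is onto, so is $T_1$.

**(F4)** (Stampacchia's theorem [12].) Let $K\neq\emptyset$ be a closed convex subset of a Hilbert space, and let $\mathcal H$ be a bounded coercive linear operator on that space. For each $f$ there is exactly one $w\in K$ with $(\mathcal Hw-f,z-w)\ge0$ for all $z\in K$.

We begin with an embedding. Its counterparts in [8, Proposition 2.1] and [16] rest on the theory of vector-valued Sobolev and Besov spaces [2]. The familiar telescoping argument of approximation theory is enough.

**PROPOSITION 2.1.** *There holds $W_s^2\hookrightarrow L^q(Q)^2$.*

*Proof.* Since $Q$ is bounded and $3<5-2/s<4$, we may assume $3\le q<4$. For $z\in V$, Hölder's inequality and (F1) give

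$$
\int_\Omega|z|^q\le|z|_H^{4-q}|z|_{L^4(\Omega)}^{2q-4}\le C|z|_H^2|z|_V^{q-2}\le C|z|_{V^*}|z|_V^{q-1}.
$$

Let $|v|_{W_s^2}\le1$. Divide $(0,T)$ into intervals of length $h=2^{-k}T$, and let $v_k$ equal the mean of $v$ on each of them. By Hölder's inequality,

$$
|v_k|_{L^2(V)}\le1,\qquad |v_k|_{L^\infty(V)}\le h^{-1/2},\qquad |v-v_k|_{L^\infty(V^*)}\le h^{1-1/s}.
$$

Hence $z=v_{k+1}-v_k$ satisfies

$$
|z|_q^q\le C|z|_{L^\infty(V^*)}|z|_{L^\infty(V)}^{q-3}|z|_{L^2(V)}^2\le Ch^{(5-2/s-q)/2}.
$$

The exponent is positive, so $|v_0|_q+\sum_k|v_{k+1}-v_k|_q\le C$. As $v_k\to v$ in $L^2(V)$, we obtain $|v|_q\le C$. $\square$

For $f\in W^*$ define

$$
[f]=\sup\{\langle f,\varphi\rangle:\ \varphi\in C_0^\infty(0,T;V),\ |\varphi|_{L^{s'}(V)}\le1\},
$$

and let $X=\{f\in W^*:[f]<\infty\}$, with norm $|f|_X=|f|_{W^*}+[f]$. The space $L^s(V^*)\cap W^*$ of [8] embeds continuously into $X$.

**ASSUMPTION 2.2.** *The functional $J_1:W\to\mathbb R$ is twice Fréchet differentiable, and $J_1''$ is locally Lipschitz continuous from $W$ to $\mathcal L(W,X)$.*

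This follows from the $C^{1,1}$ property of the map $F$ in [8, Section 6], whose first component at $p=0$ is $J_1'$. It holds for the two model functionals of [8],

$$
\tfrac12\int_Q|y-z|^2+\tfrac\gamma2|y(T)-z(T)|_H^2\quad(z\in W)\qquad\text{and}\qquad\tfrac12\int_Q|\nabla\times y|^2 .
$$

Indeed, in both cases $J_1''$ is constant, and $|\langle J_1''v,\varphi\rangle|\le C|v|_W|\varphi|_{L^2(V)}$ whenever $\varphi(T)=0$.

To express the state equation, put

$$
Bu=(u,0),\qquad G(y)v=\big((y\cdot\nabla)v+(v\cdot\nabla)y,\ 0\big),\qquad A(y)=A_0+G(y).
$$

Thus $B\in\mathcal L(U,Z^*)$ and $B^*p=p^1$. The constraint in (1.1) reads

$$
e(y,u):=A_0y+\tfrac12G(y)y-Bu-(0,y_0)=0\quad\text{in }Z^*,
$$

and $e_y(y,u)=A(y)$. By (F1),

$$
\Big|\int_\Omega\big((y\cdot\nabla)v+(v\cdot\nabla)y\big)\cdot z\Big|\le2|y|_{L^4(\Omega)}|v|_{L^4(\Omega)}|z|_V\qquad(y,v,z\in V),\tag{2.1}
$$

so that $|G(y)v|_{Z^*}\le2|y|_4|v|_4$ for $y,v\in W$. Both $W$ and $L^{s'}(V)$ embed into $L^4(Q)^2$, by (F1), (F2) and $s'\ge4$. Therefore

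$$
|G(y)v|_{Z^*}\le C|y|_W|v|_W,\qquad |G(y)^*p|_X\le C|y|_W|p|_Z .\tag{2.2}
$$

The properties of $A(y)$ which we need are known (see [9]), and their proof is short.

**PROPOSITION 2.3.** *Let $y\in W$.*

(i) *The operator $A(y):W\to Z^*$ is an isomorphism. The norm of its inverse stays bounded as long as $|y|_4$ does.*

(ii) *If $p\in Z$ and $A(y)^*p\in X$, then $p\in\tilde Z$ and*

$$
|p|_{\tilde Z}\le C\big(|A(y)^*p|_X+(1+|y|_W)|p|_Z\big).
$$

*Proof.* (i) Let $v\in W$, $\tau\in[0,1]$ and $A(\tau y)v=(f,v_0)$. Testing with $v$ and using (2.1) and (F1) gives

$$
\tfrac12\tfrac d{dt}|v|_H^2+\nu|v|_V^2\le|f|_{V^*}|v|_V+C|y|_{L^4(\Omega)}|v|_H^{1/2}|v|_V^{3/2}.
$$

By Young's inequality,

$$
\tfrac d{dt}|v|_H^2+\nu|v|_V^2\le C|f|_{V^*}^2+C|y|_{L^4(\Omega)}^4|v|_H^2 .
$$

Gronwall's lemma bounds $v$ in $L^\infty(H)\cap L^2(V)$, hence in $L^4(Q)^2$. The equation then bounds $v_t$ in $L^2(V^*)$. Thus $|v|_W\le M|A(\tau y)v|_{Z^*}$, where $M$ depends only on $\Omega,T,\nu$ and an upper bound for $|y|_4$. Now apply (F2) and (F3).

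(ii) For $\varphi\in C_0^\infty(0,T;V)$, the definition of $A(y)$ gives

$$
\int_0^T(\varphi_t,p^1)_H\,dt=\langle A(y)^*p-G(y)^*p,\varphi\rangle-\nu\int_Q\nabla\varphi:\nabla p^1 .\tag{2.3}
$$

By (2.2), the right hand side is at most $C\big(|A(y)^*p|_X+(1+|y|_W)|p|_Z\big)|\varphi|_{L^{s'}(V)}$. Since the dual of $L^{s'}(V)$ is $L^s(V^*)$, this is the required bound for $p^1_t$. $\square$

## 3. First order optimality, the SQP-step and the reduced Hessian

A triple $\bar d=(\bar y,\bar u,\bar p)$ is a stationary point of (1.1) if

$$
\begin{aligned}
&e(\bar y,\bar u)=0,\\
&J_1'(\bar y)+A(\bar y)^*\bar p=0,\\
&\bar u\in U_{\rm ad},\qquad(\alpha\bar u-B^*\bar p,\ z-\bar u)_U\ge0\quad\text{for all }z\in U_{\rm ad}.
\end{aligned}\tag{3.1}
$$

The second derivative of the Lagrangian with respect to $y$ is given by

$$
L(y,p)v=J_1''(y)v+G(v)^*p .
$$

The SQP-step leads from $d=(y,u,p)$ to a solution $d^+=(y^+,u^+,p^+)$ of the optimality system of the quadratic subproblem,

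$$
\begin{aligned}
&e(y,u^+)+A(y)(y^+-y)=0,\\
&J_1'(y)+L(y,p)(y^+-y)+A(y)^*p^+=0,\\
&u^+\in U_{\rm ad},\qquad(\alpha u^+-B^*p^+,\ z-u^+)_U\ge0\quad\text{for all }z\in U_{\rm ad}.
\end{aligned}\tag{3.2}
$$

For triples in $D$, the systems (3.1) and (3.2) are the generalized equation (6.1) and the Newton step (6.2) of [8], written out.

With $S(y)=A(y)^{-1}B$, the *reduced Hessian* is

$$
\mathcal H(y,p)=\alpha I+S(y)^*L(y,p)S(y)\in\mathcal L(U).
$$

By Assumption 2.2, (2.2) and continuity of inversion, it depends continuously on $(y,p)\in W\times Z$ in the operator norm. The next result shows that [8, Assumption 6.2] makes it coercive.

**PROPOSITION 3.1.** *There is $\beta>0$, depending only on $\Omega,T,\nu,\alpha,y_0,a,b$, with the following property. If $\bar d$ solves (3.1), $J_1''(\bar y)$ is positive semi-definite and $|J_1'(\bar y)|_{W^*}<\beta$, then $\mathcal H(\bar y,\bar p)$ is coercive on $U$.*

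*Proof.* Test the state equation with $\bar y$. The convection term vanishes by (F1), and $U_{\rm ad}$ is bounded, so $|\bar y|_4$ is bounded in terms of the data. By Proposition 2.3(i), so is $\|A(\bar y)^{-1}\|$. In particular, (3.1) gives $|\bar p|_Z\le C|J_1'(\bar y)|_{W^*}$. For $w\in U$ and $v=S(\bar y)w$ we find from (2.2) that

$$
(\mathcal H(\bar y,\bar p)w,w)_U\ge\alpha|w|_U^2+\langle G(v)v,\bar p\rangle\ge\big(\alpha-C_1|J_1'(\bar y)|_{W^*}\big)|w|_U^2 ,
$$

where $C_1>0$ depends only on the data. Take $\beta=\alpha/C_1$. $\square$

## 4. Convergence analysis

**THEOREM 4.1.** *Let Assumption 2.2 hold, and let $\bar d\in D$ solve (3.1). Suppose that $\mathcal H(\bar y,\bar p)$ is coercive on $U$, as is the case if $J_1''(\bar y)$ is positive semi-definite and $|J_1'(\bar y)|_{W^*}<\beta$.*

*Then there are $r,C>0$ such that, whenever $|d^0-\bar d|_D<r$, the step (3.2) defines a unique sequence $\{d^n\}$. This sequence stays in the ball $B_r(\bar d)\subset D$, converges to $\bar d$, and satisfies*

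$$
|d^{n+1}-\bar d|_D\le C|d^n-\bar d|_D^2\qquad\text{for all }n\ge0 .
$$

The theorem follows from an estimate for a single step, in which the old error enters only through weaker norms.

**LEMMA 4.2.** *Under the hypotheses of Theorem 4.1 there are $r_0,C_0>0$ with the following property. If $d\in W\times U\times Z$ and*

$$
\theta:=|y-\bar y|_W+|p-\bar p|_Z\le r_0,
$$

*then (3.2) has exactly one solution $d^+\in W\times U\times Z$. It lies in $D$, and $|d^+-\bar d|_D\le C_0\theta^2$.*

*Proof.* Write $A,L,S,\mathcal H$ for the operators at $(y,p)$. Choose $r_0$ so small that, on the set $\theta\le r_0$, the map $J_1''$ is Lipschitz continuous, the operators $A^{-1}:Z^*\to W$ and $L:W\to X$ are uniformly bounded, and $(\mathcal Hw,w)_U\ge\kappa|w|_U^2$ with a fixed $\kappa>0$. All constants below are independent of $d$.

*Step 1: the error equations.* Put

$$
\eta=y-\bar y,\qquad(v,w,\mu)=d^+-\bar d,\qquad K=U_{\rm ad}-\bar u,\qquad\lambda=\alpha\bar u-B^*\bar p .
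$$

Since $e$ is quadratic, the two equations in (3.1) give

$$
e(y,u^+)=A\eta-\tfrac12G(\eta)\eta-Bw,\qquad A^*\bar p=G(\eta)^*\bar p-J_1'(\bar y).
$$

Inserting these identities and $y^+-y=v-\eta$, we see that (3.2) is equivalent to

$$
Av=Bw+\rho,\qquad A^*\mu=\sigma-Lv,\tag{4.1}
$$

$$
w\in K,\qquad(\lambda+\alpha w-B^*\mu,\ z-w)_U\ge0\quad\text{for all }z\in K,\tag{4.2}
$$

where

$$
\rho=\tfrac12G(\eta)\eta,\qquad \sigma=\big(J_1'(\bar y)-J_1'(y)+J_1''(y)\eta\big)+G(\eta)^*(p-\bar p).
$$

Neither $\rho$ nor $\sigma$ depends on $d^+$. The first bracket in $\sigma$ equals $\int_0^1\big(J_1''(y)-J_1''(y-\tau\eta)\big)\eta\,d\tau$. Hence Assumption 2.2 and (2.2) yield

$$
|\rho|_{Z^*}+|\sigma|_X\le C\theta^2 .
$$

*Step 2: solve, and test with zero.* For each $w\in U$, the equations (4.1) determine $v\in W$ and $\mu\in Z$ uniquely, and

$$
\alpha w-B^*\mu=\mathcal Hw-g,\qquad g:=S^*(\sigma-LA^{-1}\rho),\qquad |g|_U\le C\theta^2 .
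$$

So (4.1)–(4.2) reduces to

$$
w\in K,\qquad(\mathcal Hw+\lambda-g,\ z-w)_U\ge0\quad\text{for all }z\in K,
$$

which has exactly one solution by (F4). The last line of (3.1) gives $0\in K$ and $(\lambda,w)_U\ge0$. Taking $z=0$, we obtain

$$
\kappa|w|_U^2\le(\mathcal Hw,w)_U\le(g,w)_U-(\lambda,w)_U\le|g|_U|w|_U .
$$

Together with (4.1) this proves

$$
|v|_W+|w|_U+|\mu|_Z\le C\theta^2 .\tag{4.3}
$$

*Step 3: the norm of $D$.* We have $|A^*\mu|_X=|\sigma-Lv|_X\le C\theta^2$, so Proposition 2.3(ii) gives $|\mu|_{\tilde Z}\le C\theta^2$. The inequalities in (3.1) and (3.2) say that $\bar u$ and $u^+$ are the projections of $B^*\bar p/\alpha$ and $B^*p^+/\alpha$ onto $U_{\rm ad}$. This projection is pointwise truncation, whence $|w|\le|\mu^1|/\alpha$ a.e. in $Q$. Proposition 2.1 now gives $|w|_q\le C\theta^2$. $\square$

*Proof of Theorem 4.1.* The sufficient condition for coercivity is Proposition 3.1. Take $r=\min\{r_0,1/(2C_0)\}$. Since $\theta\le|d-\bar d|_D$, Lemma 4.2 shows by induction that every iterate is uniquely defined and that

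$$
|d^{n+1}-\bar d|_D\le C_0|d^n-\bar d|_D^2\le\tfrac12|d^n-\bar d|_D .\qquad\square
$$

We close with a remark on Assumption 2.2 which is not needed for the proof.

**REMARK 4.3.** The conditions listed in [8, Assumption 2.2] require $J_1''$ to be locally Lipschitz only into $\mathcal L(W,W^*)$. They ask that $J_1'(y)$ and $J_1''(y)v$ belong to $L^s(V^*)$, but impose no bound there. Under these conditions Steps 1 and 2 remain valid with $W^*$ in place of $X$, and (4.3) gives quadratic convergence in $W\times U\times Z$. For the norm of $D$ these conditions do not suffice, so the $C^{1,1}$ property used in [8, Section 6] must be counted as a hypothesis.

To see this, let $y_0=0$ and $b=-a=(1,1)^\top$, and let $\psi_0,\psi\in V$ be orthonormal in $H$. For $k\ge1$ put $\tau_k=4^{-k}$, $\omega_k=\pi\tau_k^{-4}/T$ and

$$
\ell_0(v)=\frac1T\int_0^T(v,\psi_0)_H\,dt,\qquad \ell_k(v)=\int_0^T\omega_k\cos(\omega_kt)\,(v,\psi)_H\,dt .
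$$

Integration by parts shows that the $\ell_k$ are bounded in $W^*$, whereas $[\ell_k]=c\,\tau_k^{-4}$ with $c>0$. Choose $\chi\in C_0^\infty(\frac12,2)$ equal to $1$ near $1$, and set

$$
J_1(y)=\sum_{k\ge1}\tau_k^3\,\chi\big(\ell_0(y)/\tau_k\big)\sin\ell_k(y).
$$

The terms have disjoint supports, and the $j$-th derivative of the $k$-th term is $O(\tau_k^{3-j})$, uniformly on $W$. Hence $J_1$ is bounded and weakly continuous, and $J_1''$ is Lipschitz into $\mathcal L(W,W^*)$. Moreover $J_1'(y)$ and $J_1''(y)v$ are combinations of $\ell_0$ and one $\ell_k$, so they lie in $L^s(V^*)$. The point $\bar d=0$ solves (3.1), with $J_1'(0)=0$ and $J_1''(0)=0$.

Now start from $d=(\tau_k\psi_0,0,0)$, which tends to $0$ in $D$ as $k\to\infty$. There $L(y,p)=0$, and (3.2) gives $A(y)^*p^+=-\tau_k^3\ell_k$. By (2.2) and (2.3),

$$
c\,\tau_k^{-1}=[A(y)^*p^+]\le C|p^+|_{\tilde Z},
$$

so the first iterates are unbounded in $D$.
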